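# Criterion-Free Subdata Selection for Non-linear Models: Matching Every Sequential Rule under a Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a non-linear model, the best subdata depend on the unknown parameter and on the optimality criterion. We show that one algorithm can match all sequential selection rules at a nearly linear cost in subdata size. We assume that the response densities are positive, continuous in the parameter, and of pseudo-dimension at most $V$, and that the parameter follows a known prior whose posteriors can be sampled. For arbitrary covariates, the algorithm selects $O\{Vn\varepsilon^{-3}\log^{11}(Vn/\varepsilon)\}$ distinct points. From these points, the outcome of any sequential rule that reads $n$ responses can be reproduced, jointly with the parameter, within total variation distance $\varepsilon$. The algorithm therefore matches the Bayes risk of every such rule up to $\varepsilon$, for every loss with values in $[0,1]$. If each observation has rank-one information, one more batch gives a corresponding guarantee for the A-, D-, E-, and T-criteria at the true parameter. The subdata size does not depend on the full data size. For standard generalized linear models with $d$ parameters $V=O(d)$, and a size of order $dn$ is necessary in general.

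**Keywords:** Comparison of experiments, Generalized linear models, Optimality criteria, Sequential design, Super-efficiency

## 1 Introduction

Covariates are often available for a very large number $N$ of units, while responses can be measured for only a few. A good choice of these units can be worth far more than a constant factor. For linear regression, Wang et al. (2019) showed that information-based optimal subdata selection (IBOSS) can drive the variances of the slope estimators to zero as $N$ grows, although the subdata size $n$ is fixed. This property is called super-efficiency.

Cheng et al. (2020) extended IBOSS to logistic regression. Yu, Liu and Wang (2023) pursued a broader goal: one algorithm that covers a large class of non-linear models, serves several optimality criteria at once, and retains super-efficiency. Their bounds concern the information matrix at a fixed pilot value. Such bounds do not determine the accuracy of the resulting inference. For example, $n$ binary responses take only $2^n$ values, however large the entries of that matrix become. They also leave open whether another rule, perhaps one that revises its choice after every response, could do much better.

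Other guarantees treat one objective at a time. When the information matrices are given, Allen-Zhu et al. (2021) and Yang et al. (2026) compute nearly optimal subdata for a chosen criterion. When the parameter is unknown, Chaudhuri et al. (2015) show that two stages are nearly optimal for the likelihood loss, under regularity conditions and for large budgets. Greedy Bayesian rules compete with fully sequential ones for specified goals, with factors that depend on the number of hypotheses, the smallest prior probability, or the noise (Dasgupta, 2004; Golovin and Krause, 2011; Chen et al., 2015). Mussmann (2026) gives a leverage-dependent guarantee for Bayesian linear regression. The closest result known to us for a non-linear regression model is that of Zhou et al. (2025). They match the best $n$-query rule for prediction in logistic regression with $d^2\,\mathrm{poly}(n)$ queries, up to constants in the accuracy and logarithms of the accuracy and the norms. Their result allows independent repeated responses at a point. It is worst-case in the parameter, so it neither contains nor is contained in ours.

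This paper reaches the goal above when the parameter has a prior and the model has finite pseudo-dimension $V$. There are three contributions. First, we give an algorithm whose subdata, of size $Vn$ up to logarithmic and accuracy factors, can reproduce the outcome of every sequential rule of size $n$. It uses no loss function and measures each point at most once. Its size depends on neither $N$, the covariates, nor the prior. Second, we deduce that these subdata match every such rule for all bounded losses and inherit its super-efficiency. After one more batch they also match it under the A-, D-, E-, and T-criteria in rank-one models. Third, we show that the dimension factor and the averaging over a prior are necessary, and that any two-stage scheme can need exponentially more responses.

Section 2 describes the setting, and Section 3 defines the notion of optimality. Section 4 presents the algorithm, and Section 5 states its guarantees. All proofs are in the Appendix.

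## 2 The framework

Let $x_1,\ldots,x_N$ be arbitrary known covariates. The parameter $\theta$ has a known prior $\pi$ on a Borel set $\Theta\subset\mathbb R^d$. Given $\theta$, the responses $y=(y_1,\ldots,y_N)$ are independent, and $y_i$ has density $f_i(\cdot\mid\theta)=f(\cdot\mid x_i,\theta)$ with respect to a $\sigma$-finite measure $\nu$ on a Euclidean space. Probabilities include the draw of $\theta$ unless stated otherwise. Random covariates that are independent of $\theta$ are covered by conditioning.

**Assumption 1** The density $f(y\mid x,\theta)$ is positive, measurable, and continuous in $\theta$. The class of sets $\{(x,y,u):f(y\mid x,\theta)\ge u\}$, $\theta\in\Theta$, has VC dimension at most $V$, where $V\ge1$.

This VC dimension is the pseudo-dimension of the model. No boundedness, moment, or identifiability condition is imposed.

**Example 1** Let $f(y\mid x,\theta)=f_0(y\mid x^{\mathrm T}\theta)$, where $f_0$ is positive, and is continuous and unimodal in its second argument. This covers logistic, probit, and Poisson regression, and normal or gamma regression with known dispersion. The inequality $f\ge u$ says that $x^{\mathrm T}\theta$ lies in an interval determined by $(y,u)$. Any $k\ge d$ such conditions involve at most $2k$ hyperplanes in $\mathbb R^d$, so they have at most $(Ck/d)^d$ joint truth patterns. Hence $V=O(d)$.

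**Example 2** Let $y$ be normal with known variance and mean $g(x,\theta)$, continuous in $\theta$. If $g$ can be computed with $k$ arithmetic operations, comparisons, and exponentials, then $V=O(d^2k^2)$ (Anthony and Bartlett, 1999, Theorem 8.14).

A *rule of size $n$* selects distinct indices $I_1,\ldots,I_n$ one at a time. Each $I_j$ is a measurable function of an independent random seed $U$ and the responses already read. Its record at time $j$ is
$$T_j=(U,I_1,y_{I_1},\ldots,I_j,y_{I_j}),$$
and $T(y)$ denotes the final record. A rule may use all covariates, the prior, the loss function, and unlimited computation.

This class contains leverage sampling, IBOSS with a uniform pilot, and the exact Bayes-optimal sequential design for any loss. It excludes methods that read all $N$ responses before sampling, such as that of Wang et al. (2018).

For a selected set $S$, write $D=(S,y_S)$ for the subdata. Selection depends only on what has been observed, so the posterior is
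$$\mu_D(d\vartheta)\propto\pi(d\vartheta)\prod_{i\in S}f_i(y_i\mid\vartheta).$$
We measure discrepancies at point $i$ by the squared Hellinger distance
$$h_i^2(\theta,\vartheta)=1-\int\{f_i(y\mid\theta)f_i(y\mid\vartheta)\}^{1/2}\,\nu(dy).$$

## 3 Optimality criteria

In the models of Yu, Liu and Wang (2023), the information matrix of a set $S$ has the form
$$\mathcal I(S,\theta)=\sum_{i\in S}z_i(\theta)z_i(\theta)^{\mathrm T},\qquad z_i(\theta)\in\mathbb R^d. \tag{1}$$
The A-, D-, E-, and T-criteria are the harmonic mean, geometric mean, minimum, and arithmetic mean of its eigenvalues. Each is monotone in the Loewner order and homogeneous of degree one.

For approximate designs in a linear model, one design serves all such criteria. By the equivalence theorem of Kiefer and Wolfowitz (1960), $d$ times the information matrix of the D-optimal design dominates that of every other design.

We seek an analogue for non-linear models, against sequential rules, and at every sample size. Following Blackwell (1953) and Le Cam (1964), we ask that the subdata be able to reproduce the competing experiment itself.

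Given $D$, draw $\theta'\sim\mu_D$. Put $\hat y_i=y_i$ for $i\in S$, and draw $\hat y_i\sim f_i(\cdot\mid\theta')$ independently for $i\notin S$. The imputed vector $\hat y$ uses no response outside the subdata.

**Definition 1** A selection method with subdata $D$ is *$(n,\varepsilon)$-universal* if, for every rule of size $n$,
$$\mathrm{TV}\big\{(\theta,D,T(y)),\ (\theta,D,T(\hat y))\big\}\le\varepsilon, \tag{2}$$
where TV is the total variation distance between the two laws.

Both sides of (2) contain the true $\theta$. A rule run on the imputed data therefore learns about the true parameter essentially as it would from the real data.

## 4 The proposed method

The first algorithm selects one batch. It tries out candidate batches on simulated responses and gives more weight to the points that they predict poorly.

**Algorithm 1** The inputs are the current subdata $D=(S,y_S)$ and a size $m$. Set $w_i=1$ for $i\notin S$, and $q=\lceil m\log N\rceil$.

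1. For $r=1,\ldots,q$, perform the following steps.

   (a) Normalize the weights to probabilities $p_i$. Make each point with $p_i\ge1/m$ a stratum of its own. Group the other points in order, closing a stratum as soon as its mass reaches $1/m$. Any remaining points form one more stratum.

   (b) Independently draw one point from each stratum, with probability proportional to $p_i$. Call the resulting set $B_r$.

   (c) Draw $\theta_r\sim\mu_D$ and simulate responses on $B_r$ under $\theta_r$. Draw $\theta_r'$ from $\mu_D$ updated by these simulated responses.

   (d) For each $i\notin S$, multiply $w_i$ by $1+v_{ri}$, where $v_{ri}=h_i^2(\theta_r,\theta_r')\,1(i\notin B_r)$.

2. Return $B=B_r$, with $r$ uniform on $\{1,\ldots,q\}$.

There are at most $m$ strata, so $|B|\le m$. A stratum with more than one point has mass at most $2/m$.

**Proposition 1** *Let Assumption 1 hold, and let $B$ be returned by Algorithm 1. Let $\theta'$ be a posterior draw after the real responses on $B$ are read. Then, for every $i\notin S$,*
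$$E\{h_i^2(\theta,\theta')1(i\notin B)\mid D\}\le\rho(m):=\frac{110V\log(2m)}{m}. \tag{3}$$

The full algorithm uses batches of random sizes. Frequent small batches keep pace with rules that adapt quickly, such as bisection. Rare large batches keep pace with rules that accumulate weak evidence.

For $n\ge1$ and $0<\varepsilon\le1/2$, define
$$\Lambda=\lceil C_1\log(Vn/\varepsilon)\rceil,\qquad \beta=\frac{\varepsilon}{200\Lambda},\qquad\gamma=\frac{\beta}{2\Lambda},$$
$$\kappa=\lceil C_2V\Lambda^7\varepsilon^{-2}\rceil,\qquad s^*=\lceil700n\Lambda/\gamma\rceil,\qquad t=2\kappa\Lambda s^*. \tag{4}$$
Here $C_1$ and $C_2$ are absolute constants fixed in Appendix A.2.

**Algorithm 2** If $N\le t$, select all points. Otherwise start from $S=\emptyset$ and repeat the following for $s=1,\ldots,s^*$.

1. Independently draw $L_s$ from the powers of two in $[1,8n/\beta]$, giving the value $L$ probability proportional to $1/L$. Stop if $\kappa(L_1+\cdots+L_s)>t$.
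2. Run Algorithm 1 with $m=\kappa L_s$. Read the responses on the returned batch and add it to $S$.

**Remark 1** Algorithm 2 uses $O(t\log N)$ posterior draws, each based on at most $t$ responses. It also uses $O(Nt\log N)$ Hellinger evaluations, simulated responses, and arithmetic operations. We assume that the posterior draws are exact. The method is intended for expensive responses, and it is not claimed to be faster than a full-data fit.

**Remark 2** For nearby parameters in a smooth model satisfying (1), $h_i^2(\theta,\theta')\approx\{z_i^{\mathrm T}(\theta-\theta')\}^2/8$. Step (d) then favors points with large prediction variance, as the multiplicative algorithm for D-optimal design does (Silvey et al., 1978). The proofs do not use this approximation.

## 5 Non-asymptotic analysis

The main result is the following.

**Theorem 2** *Let Assumption 1 hold, $n\ge1$, and $0<\varepsilon\le1/2$. For every $N$, all covariates, and every prior, Algorithm 2 is $(n,\varepsilon)$-universal. It selects at most*
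$$t\le C\,Vn\,\varepsilon^{-3}\log^{11}(Vn/\varepsilon)$$
*points, where $C$ is an absolute constant.*

A direct use of Proposition 1 would spend a batch of size about $Vn$ on each of the competitor's $n$ choices, for a total of order $Vn^2$. The proof instead forecasts the competitor's responses over short stretches, then merges adjacent stretches and forecasts them again more accurately.

The main difficulty is that each point has only one response. The competitor's path is therefore correlated with our subdata, and a doubtful forecast cannot be checked by replication. Lemmas A.3 and A.5 address these two problems. The constants and the power of the logarithm are large, and we have not tried to optimize them.

**Corollary 3** *Under the conditions of Theorem 2, the subdata of Algorithm 2 have the following properties.*

*(i) For every decision problem with loss in $[0,1]$, their Bayes risk exceeds the smallest Bayes risk over all rules of size $n$ by at most $\varepsilon$.*

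*(ii) Let $\|\cdot\|$ be any seminorm. If some rule of size $n$ has an estimator with $P(\|\hat\theta-\theta\|>r)\le\alpha$, then a draw $\theta'\sim\mu_D$ satisfies*
$$P(\|\theta'-\theta\|>2r)\le2(\alpha+\varepsilon).$$

Part (ii) addresses super-efficiency. Suppose that some rule with fixed $n$ attains an error $r_N\to0$ with probability $1-\alpha$, for the whole parameter, the slopes, or one contrast. Then Algorithm 2 attains $2r_N$ with probability at least $1-2(\alpha+\varepsilon)$, and its size is bounded in $N$. It does not need to know the rule, the rate, or which components admit that rate.

The next result returns to the four classical criteria. Let
$$\lambda_i(B,\theta)=\inf\{\lambda\ge0:z_i(\theta)z_i(\theta)^{\mathrm T}\preceq\lambda\,\mathcal I(B,\theta)\},$$
with $\inf\emptyset=\infty$.

**Theorem 4** *Assume the conditions of Theorem 2, and (1) with measurable $z_i$. After Algorithm 2, select one more batch by Algorithm 1, using $m=\lceil8dn/\varepsilon^2\rceil$ and*
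$$v_{ri}=\min\{1,\lambda_i(B_r,\theta_r)\}\,1(i\notin B_r).$$
*Let $S^+$ be the set of all selected points. For every rule of size $n$, with probability at least $1-2\varepsilon$,*
$$\mathcal I(\{I_1,\ldots,I_n\},\theta)\preceq(1+\varepsilon)\,\mathcal I(S^+,\theta). \tag{5}$$
*On this event the A-, D-, E-, and T-values of $S^+$ at the true parameter are all at least $1/(1+\varepsilon)$ times those of the rule.*

Finally, three features of Theorem 2 are unavoidable.

**Proposition 5**

*(a) For every $d$ and $n$, there are a normal linear model with $d$ parameters, covariates, and a prior for which every $(n,1/4)$-universal rule has size at least $d(n/6-1)$.*

*(b) For every $n$, there are a two-parameter logistic model, covariates, and a prior for which every $(n,1/4)$-universal rule that reads its responses in two batches has size at least $2^{(n-1)/2}-1$.*

*(c) For every $N\ge10$, there are a three-parameter logistic model and $N$ covariates with the following property. For every rule of size at most $N/10$ and every method of imputation from its subdata, the bound (2) with $n=1$ and $\varepsilon=1/4$ fails conditionally on some value of $\theta$.*

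By (a) and Example 1, the size in Theorem 2 is optimal in the worst case, up to logarithmic factors, for fixed $\varepsilon\le1/4$. By (b), a pilot followed by one selection cannot replace Algorithm 2. By (c), the guarantee cannot hold separately for every parameter value.

## Appendix A Proofs

### A.1 Proof of Proposition 1

The following lemma uses the bounded test statistic of rho-estimation (Baraud and Birgé, 2018) and an offset symmetrization (Liang et al., 2015).

**Lemma A.1** *Let $\theta\sim\mu$. From at most $m$ disjoint strata, draw indices $J_k$ independently of each other and of $\theta$. Let $Z_k=(J_k,y_{J_k})$, and let $\theta'$ be a posterior draw given $Z=(Z_k)$. Put $H_k^2(\theta,\vartheta)=\sum_iP(J_k=i)h_i^2(\theta,\vartheta)$. Then*
$$E\sum_kH_k^2(\theta,\theta')\le37V\log(2m).$$

*Proof* Define
$$\omega_{\theta,\vartheta}(i,y)=\frac{\sqrt{f_i(y\mid\vartheta)}-\sqrt{f_i(y\mid\theta)}}{\sqrt{f_i(y\mid\vartheta)}+\sqrt{f_i(y\mid\theta)}}\in(-1,1).$$
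Since $\{f_i(y\mid\vartheta)/f_i(y\mid\theta)\}^{1/2}-1=2\omega/(1-\omega)\ge2\omega+\omega^2$, we have
$$H_k^2(\theta,\vartheta)\le-E_\theta(2\omega+\omega^2)(Z_k).$$
Consequently,
$$\sum_k\{H_k^2(\theta,\theta')+2\omega_{\theta,\theta'}(Z_k)\}\le W:=\sup_\vartheta\sum_k\{2\omega_{\theta,\vartheta}(Z_k)-E_\theta(2\omega_{\theta,\vartheta}+\omega_{\theta,\vartheta}^2)(Z_k)\}.$$
The supremum is measurable by continuity. Given $Z$, the pair $(\theta,\theta')$ is exchangeable, and $\omega$ is antisymmetric in this pair. Thus $E\,\omega_{\theta,\theta'}(Z_k)=0$, and it suffices to bound $E_\theta W$ for fixed $\theta$.

Let $\phi=2\omega+\omega^2/2$, let $Z'$ be an independent copy of $Z$ under $\theta$, and let $\xi_k$ be independent random signs. Jensen's inequality and symmetry give
$$\begin{aligned}E_\theta W&\le E\sup_\vartheta\sum_k\Big\{\phi(Z_k)-\phi(Z_k')-\frac{\omega^2(Z_k)+\omega^2(Z_k')}2\Big\}\\&\le2E\sup_\vartheta\sum_k\Big\{\xi_k\phi(Z_k)-\frac{\omega^2(Z_k)}2\Big\}.\end{aligned}$$

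Fix $Z$ and round each $\omega(Z_k)$ down to a multiple of $1/m$. This changes the last sum by at most 4. The rounded vector is determined by at most $2m^2$ inequalities of the form $f_{J_k}(y_{J_k}\mid\vartheta)\ge u$. By Sauer's lemma it takes at most $(2m^2+1)^V\le(2m)^{2V}$ values.

For each value, $|\phi|\le5|\omega|/2$ implies
$$E_\xi\exp\Big[\frac4{25}\sum_k\{\xi_k\phi(Z_k)-\omega^2(Z_k)/2\}\Big]\le1.$$
The expected maximum over the rounded vectors is therefore at most $(25/4)\,2V\log(2m)$. Hence $E_\theta W\le25V\log(2m)+8\le37V\log(2m)$. □

*Proof of Proposition 1* Condition on $D$, and let $p_{ri}$ be the probabilities in round $r$. A point that forms its own stratum has $v_{ri}=0$, and the other strata have mass at most $2/m$. Lemma A.1, applied conditionally on the earlier rounds, gives
$$E\sum_ip_{ri}v_{ri}\le74V\log(2m)/m.$$
We now use the standard multiplicative weights argument (Freund and Schapire, 1997). The final weight of $i$ is at most the final total weight, and $v\log2\le\log(1+v)\le v$ on $[0,1]$. Thus
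$$\log2\sum_{r=1}^qv_{ri}\le\log N+\sum_{r=1}^q\sum_{i'}p_{ri'}v_{ri'}. \tag{A.1}$$
Given a batch, the simulated pair $(\theta_r,\theta_r')$ has the same law as the real pair $(\theta,\theta')$. The left side of (3) therefore equals $q^{-1}\sum_rEv_{ri}$. By (A.1), this is at most $\{1+74V\log(2m)\}/(m\log2)\le\rho(m)$. □

### A.2 Proof of Theorem 2

The size bound follows from (4). Universality is trivial if $N\le t$, so assume $N>t$. Until the end of the proof, we ignore the stopping condition in Algorithm 2. If no points remain, the later batches are empty.

**Constants.** Choose $C_1$ so large that $2^\Lambda\ge16n/\beta$ for all $V,n,\varepsilon$. Then $e^{-\Lambda}\le\beta$, and $L_s$ has at most $\Lambda$ possible values. For each such value $L$,
$$P(L_s=L)\ge\frac1{2L},\qquad\text{and}\qquad EL_s\le\Lambda. \tag{A.2}$$
Put
$$b=\frac{\gamma}{400},\qquad a=\frac b\Lambda,\qquad a_0=\frac{a}{640\Lambda},\qquad\eta=\frac{a_0\gamma}{5000}.$$
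The number $\eta$ is a constant multiple of $\varepsilon^2/\Lambda^6$, and $\log(2\kappa L)=O(\Lambda+\log C_2)$. We can therefore fix $C_2$ so that, for every possible $L$,
$$\rho(\kappa L)\le\eta/L. \tag{A.3}$$

**Notation.** Fix a competing rule. Extend it arbitrarily to size $2^K$, where $2n\le2^K<4n$, and note that $K+1\le\Lambda$. We call the index $s$ of our algorithm a *step*, and the index $j$ of the competitor a *time*. Both read the same vector $y$.

Let $S_s$ and $\mu_s$ be the selected set and the posterior after step $s$. Let $\mathcal F_s$ be generated by the history of our algorithm through step $s$, the seed $U$, and an independent supply of auxiliary uniform variables for each of these steps. The auxiliary variables are used only in the proof. By construction:

- Given $\mathcal F_s$, the parameter has law $\mu_s$.
- Given $(\mathcal F_s,\theta)$, the responses outside $S_s$ are independent with densities $f_i(\cdot\mid\theta)$.
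- The variable $L_{s+1}$ is independent of $(\mathcal F_s,\theta,y)$. Given $(\mathcal F_s,L_{s+1})$, the next batch is independent of $(\theta,y)$.

A sequence indexed by $j$ is *$s$-predictable* if its $j$th term is measurable with respect to $(\mathcal F_s,T_{j-1})$. The same term applies to a set of times through its indicators. An *$s$-stopping time* is a variable $\tau\in\{0,\ldots,2^K\}$ such that $1(j\le\tau)$ is $s$-predictable. An *$s$-forecast* is an $s$-predictable sequence $c=(c_j)$ in $\Theta$. All these properties persist when $s$ increases.

The error of a forecast between two times is
$$A_s(c;\tau,\tau')=\sum_{\tau<j\le\tau'}h_{I_j}^2(\theta,c_j)\,1(I_j\notin S_s).$$
It is non-increasing in $s$. Call time $j$ *reachable* for $(c,s)$ if $A_s(c;0,j-1)\le b$.

**Lemma A.2** *Let $R_0=1$, and let $R_j>0$ be adapted to a filtration. Suppose that $R_j/R_{j-1}$ has conditional mean $\alpha_j$ and conditional second moment 1. If $\sigma$ is a bounded stopping time with $\sum_{j\le\sigma}(1-\alpha_j)\le u$, then $E(1-R_\sigma)^2\le2u$.*

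*Proof* Both $R_j^2$ and $R_j/\prod_{l\le j}\alpha_l$ are martingales with mean one. Since $0<\alpha_j\le1$, we have $\prod_{j\le\sigma}\alpha_j\ge1-u$. Thus $ER_\sigma^2=1$ and $ER_\sigma\ge1-u$. □

The next lemma extends Proposition 1 from a fixed point to the competitor's adaptive path.

**Lemma A.3** *Let $c$ be an $s$-forecast, and let $M$ be an $s$-predictable set of at most $\ell$ times. There is an $(s+1)$-forecast $c'$ such that, for every $u>0$,*
$$P\Big\{\sum_{j\in M,\ j\text{ reachable}}h_{I_j}^2(\theta,c_j')1(I_j\notin S_{s+1})>u\ \Big|\ \mathcal F_s,\ L_{s+1}=L\Big\}\le16b+\frac{4\ell\eta}{Lu},$$
*where reachability refers to $(c,s)$.*

*Proof* Work conditionally on $\mathcal F_s$ and $L_{s+1}=L$, and let $B$ be the new batch. Using the auxiliary variables of step $s+1$, draw a substitute response $\tilde y_j\sim f_{I_j}(\cdot\mid c_j)$ for each $j$.

Form $y_B^{(j)}$ from $y_B$ by replacing $y_{I_l}$ with $\tilde y_l$ whenever $l<j$ and $I_l\in B$. Using further auxiliary variables, draw $c_j'$ from $\mu_s$ updated by $y_B^{(j)}$. Then $c'$ is an $(s+1)$-forecast. Write $e_j'=h_{I_j}^2(\theta,c_j')1(I_j\notin S_{s+1})$.

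Consider the filtration generated by $(B,\theta,T_j,\tilde y_1,\ldots,\tilde y_j)$, and define $R_j>0$ by
$$R_j^2=\prod_{l\le j,\ I_l\notin S_s}\frac{f_{I_l}(y_{I_l}\mid c_l)\,f_{I_l}(\tilde y_l\mid\theta)}{f_{I_l}(y_{I_l}\mid\theta)\,f_{I_l}(\tilde y_l\mid c_l)}.$$
Lemma A.2 applies with $\alpha_j=\{1-h_{I_j}^2(\theta,c_j)1(I_j\notin S_s)\}^2$.

Let $\sigma$ be the smaller of the first $j$ with $R_j<1/2$ and the last $j$ with $A_s(c;0,j)\le b$. This is a stopping time, because $A_s(c;0,j+1)$ is known at time $j$ in this filtration. Lemma A.2 gives $E(1-R_\sigma)^2\le4b$. Hence, outside an event of probability $16b$,
$$R_{j-1}\ge1/2\quad\text{for every reachable }j. \tag{A.4}$$

Now fix $j$ and define the probability measure $dQ_j=R_{j-1}^2\,dP$. This exchanges the conditional laws of $y_{I_l}$ and $\tilde y_l$ for $l<j$ with $I_l\notin S_s$.

Under $Q_j$, the competitor's first $j-1$ responses are either known from $\mathcal F_s$ or generated from $c$. So $T_{j-1}$ is independent of $(B,\theta)$, whose law is unchanged. Given $(B,\theta,T_{j-1})$, the coordinates of $y_B^{(j)}$ are independent with densities $f_i(\cdot\mid\theta)$. Since $T_{j-1}$ determines $I_j$, Proposition 1 and (A.3) give
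$$E_{Q_j}(e_j'\mid T_{j-1})\le\eta/L.$$
The set $M$ is predictable and $R_j^2$ is a martingale. Therefore
$$E\sum_{j\in M}1(R_{j-1}\ge\tfrac12)\,e_j'\le4E\sum_{j\in M}R_{j-1}^2e_j'\le\frac{4\eta}LE\sum_{j\in M}R_{j-1}^2=\frac{4\eta}LE\big(R_{2^K}^2|M|\big)\le\frac{4\ell\eta}L.$$
Markov's inequality and (A.4) complete the proof. □

**Lemma A.4** *Let $c$ be an $s$-forecast, and let $\tau_0\le\tau_1\le\tau_0+\ell$ be $s$-stopping times. Let $L$ be a possible value of $L_1$, and put $s'=s+2L\Lambda$. There is an $s'$-forecast $c'$ that agrees with $c$ up to time $\tau_0$ and satisfies, for every $u>0$,*
$$P\{A_s(c;0,\tau_1-1)\le b,\ A_{s'}(c';\tau_0,\tau_1)>u\}\le2\beta+\frac{4\ell\eta}{Lu}.$$

*Proof* By (A.2), the value $L$ is drawn in one of these steps except with probability at most $e^{-\Lambda}\le\beta$. At the first such step, apply Lemma A.3 with $M=(\tau_0,\tau_1]$. This is permitted because that lemma holds conditionally on the past. If $A_s(c;0,\tau_1-1)\le b$, every time in $M$ is reachable. Use the new forecast after time $\tau_0$, and keep $c$ if $L$ is never drawn. The bound follows from $16b\le\beta$. □

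The next lemma prevents failure probabilities from doubling when two stretches are merged. Either the points that carry the forecast error get selected, which can happen only once for each point, or the error can be detected and the stretch shortened.

**Lemma A.5** *Let $c$ be an $s_0$-forecast, and let $\tau_0\le\tau_1\le\tau_0+\ell$ be $s_0$-stopping times, where $1\le\ell\le2^K$. Let $G$ be an event determined by $(\mathcal F_{s_0},\theta,y)$ on which $A_{s_0}(c;0,\tau_0)\le b-a$. Suppose that*
$$G_0=G\cap\{A_{s_0}(c;\tau_0,\tau_1)\le a_0\}$$
*satisfies $P(G\setminus G_0)\le5\beta$. Put $s_1=s_0+\lceil165\ell/\gamma\rceil$. Then there is an $s_1$-stopping time $\tau\in[\tau_0,\tau_1]$ such that*
$$P\{G,\ A_{s_1}(c;\tau_0,\tau)>a\}\le\beta,\qquad P(G,\ \tau<\tau_1)\le10\beta.$$

*Proof* We construct non-increasing $s$-stopping times $\tau^s\ge\tau_0$, starting from $\tau^{s_0}=\tau_1$. The events
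$$F_s=G\cap\{A_s(c;\tau_0,\tau^s)>a\}$$
then decrease, and $P(F_{s_0})\le5\beta$. If $P(F_s)\le\beta$, set $\tau^{s+1}=\tau^s$.

Suppose that $P(F_s)>\beta$. For $\tau_0<j\le\tau^s$, define
$$\zeta_j=\frac{1(F_s)}a\big[\min\{a,A_s(c;\tau_0,j)\}-\min\{a,A_s(c;\tau_0,j-1)\}\big],$$
and put $\zeta_j=0$ for other $j$. Then
$$\sum_j\zeta_j=1(F_s),\qquad a\zeta_j\le h_{I_j}^2(\theta,c_j)1(I_j\notin S_s).$$
Let $r_j=E(\zeta_j\mid\mathcal F_s,T_{j-1})$. It vanishes unless $\tau_0<j\le\tau^s$ and $I_j\notin S_s$.

The terms with $r_j\le\beta/(2\ell)$ contribute at most $\beta/2$ to $E\sum_jr_j=P(F_s)$. The other terms fall into at most $\Lambda$ dyadic ranges. Hence there is a non-random power of two $L$, with $1\le L<2\ell/\beta$, for which the predictable set $M=\{j:1/(2L)<r_j\le1/L\}$ satisfies
$$\gamma':=E\sum_{j\in M}r_j\ge\gamma,\qquad E|M|\le2L\gamma'.$$
This $L$ is a possible value of $L_{s+1}$. Write $P_L$ and $E_L$ for conditioning on $L_{s+1}=L$, and let $B$ be the next batch.

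*Case 1: $E_L\sum_{j\in M}r_j1(I_j\in B)\ge\gamma'/2$.*

Set $\tau^{s+1}=\tau^s$. Since $r_j\le1/L$ on $M$, we have $E_L|\{j\in M:I_j\in B\}|\ge L\gamma/2$. By (A.2), the quantity
$$E\,|\{j\in(\tau_0,\tau_1]:I_j\notin S_s\}|$$
falls by at least $\gamma/4$ in this step. It starts at no more than $\ell$ and never increases. So Case 1 occurs at most $4\ell/\gamma$ times.

*Case 2: the inequality of Case 1 fails.*

Let $X=\sum_{j\in M}\zeta_j1(I_j\notin B)$. The batch is conditionally independent of $(\theta,y)$, so
$$E_LX=E_L\sum_{j\in M}r_j1(I_j\notin B)>\gamma'/2.$$
Since $X\le1(F_s)$ and $P(F_s)\le5\beta$,
$$P_L\Big(X>\frac1{40\Lambda}\Big)\ge\frac{\gamma'}2-\frac{5\beta}{40\Lambda}\ge\frac{\gamma'}4. \tag{A.5}$$

Apply Lemma A.3 with $u=a_0$ to the first $48L$ elements of $M$. It gives a forecast $c'$ such that
$$\sum_{j\in M,\ j\text{ reachable}}h_{I_j}^2(\theta,c_j')1(I_j\notin S_{s+1})\le a_0 \tag{A.6}$$
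outside an event $\mathcal E$ with
$$P_L(\mathcal E)\le P(|M|>48L)+16b+\frac{192\eta}{a_0}\le\frac{\gamma'}{24}+\frac{\gamma}{24}+\frac{\gamma}{24}\le\frac{\gamma'}8.$$

If $L_{s+1}=L$, raise an alarm at the first $j\in M$ with
$$\sum_{l\in M,\ l\le j}h_{I_l}^2(c_l,c_l')1(I_l\notin S_{s+1})>4a_0,$$
and set $\tau^{s+1}=j-1$. If there is no such $j$, or if $L_{s+1}\ne L$, set $\tau^{s+1}=\tau^s$. The displayed sum is $(s+1)$-predictable, so $\tau^{s+1}$ is an $(s+1)$-stopping time.

Suppose that $L_{s+1}=L$ and that $\mathcal E$ does not occur. We make two observations.

First, suppose $X>1/(40\Lambda)$, and let $j^*$ be the last time with $\zeta_{j^*}>0$. Then $F_s$ occurs and $A_s(c;\tau_0,j^*-1)<a$, so every $j\le j^*$ is reachable. Sum over the times $j\in M$ with $j\le j^*$ and $I_j\notin S_{s+1}$. Over these times,
$$\sum h_{I_j}^2(\theta,c_j)\ge aX>16a_0.$$
By (A.6) and the triangle inequality, $\sum h_{I_j}^2(c_j,c_j')>9a_0$ over the same times. An alarm is therefore raised by time $j^*$. Thus $\tau^{s+1}\le j^*-1$, and $F_{s+1}$ does not occur.

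Second, suppose that $G_0$ occurs. Then every time in $M$ is reachable, and both forecasts have total error at most $a_0$ on the unselected points of $M$. By the triangle inequality, no alarm is raised.

Put $p=P(L_{s+1}=L)$. The two observations and (A.5) give
$$P(F_s)-P(F_{s+1})\ \ge\ p\gamma'/8\ \ge\ P(G_0,\ \tau^{s+1}<\tau^s). \tag{A.7}$$
Since $p\ge\beta/(4\ell)$ and $P(F_{s_0})\le5\beta$, Case 2 occurs at most $160\ell/\gamma$ times.

The two cases together occur at most $164\ell/\gamma$ times, so $P(F_{s_1})\le\beta$. Take $\tau=\tau^{s_1}$. Summing (A.7) gives $P(G_0,\tau<\tau_1)\le5\beta$. Adding $P(G\setminus G_0)\le5\beta$ proves the second bound. □

We now merge stretches recursively. The pattern of checking and retreating at every scale is borrowed from interactive coding (Schulman, 1992).

**Lemma A.6** *Let $0\le k\le K$ and $\Delta_k=(k+1)2^k\lceil170/\gamma\rceil$. Let $c$ be an $s$-forecast, and let $\tau\le2^K-2^k$ be an $s$-stopping time. Let $G$ be an event determined by $(\mathcal F_s,\theta,y)$ on which $A_s(c;0,\tau)\le b-(k+1)a$. Then there are an $(s+\Delta_k)$-forecast $c'$, agreeing with $c$ up to time $\tau$, and an $(s+\Delta_k)$-stopping time $\tau'\in[\tau,\tau+2^k]$ such that*
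$$P\{G,\ A_{s+\Delta_k}(c';\tau,\tau')>a\}\le\beta, \tag{A.8}$$
$$E\{1(G)(\tau+2^k-\tau')\}\le11(k+1)\beta2^k. \tag{A.9}$$

*Proof* We use induction on $k$. We first construct a provisional forecast $\bar c$ and endpoint $\bar\tau\in[\tau,\tau+2^k]$. If $k=0$, take $\bar c=c$ and $\bar\tau=\tau+1$.

If $k\ge1$, apply the lemma at level $k-1$ to $(c,\tau,G)$, obtaining $(c^1,\tau^1)$. Let $G_1$ be the part of $G$ on which the new stretch has error at most $a$. Then $P(G\setminus G_1)\le\beta$, and on $G_1$ the error up to $\tau^1$ is at most $b-ka$. Apply level $k-1$ again to $(c^1,\tau^1,G_1)$, obtaining $(\bar c,\bar\tau)$.

In either case, the error of $\bar c$ up to time $\bar\tau-1$ is at most $b$ on $G$, apart from an event of probability at most $2\beta$. Moreover,
$$E\{1(G)(\tau+2^k-\bar\tau)\}\le11k\beta2^k+\beta2^{k-1}, \tag{A.10}$$
where the last term accounts for $G\setminus G_1$.

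Apply Lemma A.4 to $\bar c$ on $(\tau,\bar\tau]$, with $L=\ell=2^k$ and $u=a_0$. Since $4\eta/a_0\le\beta$, the new forecast $c'$ has error at most $a_0$ on this stretch, except on a part of $G$ of probability at most $5\beta$.

Lemma A.5 now gives $\tau'\in[\tau,\bar\tau]$ satisfying (A.8) and $P(G,\tau'<\bar\tau)\le10\beta$. Adding $10\beta2^k$ to (A.10) proves (A.9).

These two applications take at most $2^k\lceil170/\gamma\rceil$ steps, so the total is at most $\Delta_k$. Any unused steps can only reduce the errors. □

*Proof of Theorem 2* Apply Lemma A.6 with $k=K$, $s=0$, $\tau=0$, a constant forecast, and $G$ the whole space. Call the result $(\bar c,\bar\tau)$. Since $2^K\ge2n$, Markov's inequality and (A.9) give $P(\bar\tau<n)\le22\Lambda\beta$. Together with (A.8), this yields
$$P\{A_{\Delta_K}(\bar c;0,n)>b\}\le23\Lambda\beta.$$

Apply Lemma A.4 once more on $(0,n]$, with $u=\varepsilon^2/200$ and $L$ a power of two in $[n/\varepsilon,2n/\varepsilon)$. Here $4n\eta/(Lu)\le\beta$ and $\Delta_K+2L\Lambda\le s^*$. We obtain an $s^*$-forecast $c$ with
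$$P\{A_{s^*}(c;0,n)>u\}\le26\Lambda\beta. \tag{A.11}$$

Write $\mathcal F=\mathcal F_{s^*}$, and let $P$ now denote the joint law of $(\mathcal F,\theta,T_n)$. Let $Q$ be the law obtained when the competitor's response at each time $j$ with $I_j\notin S_{s^*}$ is instead drawn from $f_{I_j}(\cdot\mid c_j)$. Under $Q$, the record is independent of $\theta$ given $\mathcal F$. We have $dQ/dP=R_n^2$, where now
$$R_j^2=\prod_{l\le j,\ I_l\notin S_{s^*}}\frac{f_{I_l}(y_{I_l}\mid c_l)}{f_{I_l}(y_{I_l}\mid\theta)}.$$

Let $\sigma$ be the last $j\le n$ with $A_{s^*}(c;0,j)\le u$. Apply Lemma A.2 in the filtration generated by $(\mathcal F,\theta,T_j)$. With (A.11), it gives
$$\mathrm{TV}(P,Q)=E(1-R_n^2)_+\le P(\sigma<n)+2E|1-R_\sigma|\le26\Lambda\beta+2\sqrt{2u}=0.33\varepsilon.$$

Let $\hat P$ be the law of $(\mathcal F,\theta,T(\hat y))$. Given $\mathcal F$, the vector $\hat y$ has the same law as $y$ and is independent of $\theta$. Under both $\hat P$ and $Q$, the conditional law of $\theta$ given $\mathcal F$ and the record is $\mu_{s^*}$. Their distance therefore equals the distance between their marginals on $\mathcal F$ and the record. On these variables $\hat P$ agrees with $P$. Hence
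$$\mathrm{TV}(\hat P,Q)\le\mathrm{TV}(P,Q),\qquad\text{and so}\qquad\mathrm{TV}(P,\hat P)\le0.66\varepsilon.$$

It remains to restore the stopping condition. The $L_s$ are independent, are bounded by $8n/\beta$, and have mean at most $\Lambda$. Chernoff's bound gives
$$P\Big(\sum_{s\le s^*}L_s>2\Lambda s^*\Big)\le\exp\Big(-\frac{\Lambda s^*\beta}{24n}\Big)\le e^{-\Lambda}\le\beta.$$
Stopping thus changes each law in (2) by at most $\beta$, and $0.66\varepsilon+2\beta\le\varepsilon$. □

### A.3 Proof of Corollary 3

Any decision based on $T(y)$ can instead be computed from $T(\hat y)$. This is a randomized decision based on $D$. By (2), its risk differs from the original risk by at most $\varepsilon$, which proves (i).

For (ii), let $\tilde\theta$ be the competing estimator computed from $T(\hat y)$. Then $P(\|\tilde\theta-\theta\|>r)\le\alpha+\varepsilon$. If $\theta'$ is a fresh draw from $\mu_D$, then $(\tilde\theta,\theta')$ has the same law as $(\tilde\theta,\theta)$. The triangle inequality and a union bound give the result. □

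### A.4 Proof of Theorem 4

The claim is trivial if all points have been selected. Otherwise, we use the leave-one-out argument for leverage scores of Cohen et al. (2015).

Consider round $r$ of the modified Algorithm 1, conditionally on the earlier rounds and on $\theta_r$. Let $J_k$ be the point drawn from stratum $k$, and put $\lambda_{(k)}=\lambda_{J_k}(B_r\setminus\{J_k\},\theta_r)$. The ordinary leverage of $J_k$ within $B_r$ is $\lambda_{(k)}/(1+\lambda_{(k)})$, interpreted as 1 if $\lambda_{(k)}=\infty$. These leverages sum to at most $d$, so
$$\sum_k\min(1,\lambda_{(k)})\le2d.$$
The index $J_k$ is independent of $B_r\setminus\{J_k\}$, and $\lambda_i$ can only decrease when the batch grows. Hence
$$E\sum_ip_{ri}v_{ri}\le\frac2m\,E\sum_k\min(1,\lambda_{(k)})\le\frac{4d}m.$$
By (A.1), the returned batch $B$ satisfies, for every $i$,
$$E\big[\min\{1,\lambda_i(B,\theta)\}1(i\notin S^+)\mid D\big]\le\frac{1+4d}{m\log2}\le\frac{\varepsilon^2}n.$$

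Given $D$, the record $T(\hat y)$ is independent of $(B,\theta)$. By Markov's inequality, its indices satisfy
$$\sum_{j\le n}\min\{1,\lambda_{I_j}(B,\theta)\}1(I_j\notin S^+)\le\varepsilon$$
with probability at least $1-\varepsilon$. The batch $B$ is generated from $D$ by independent randomization. So (2) shows that the same inequality holds for the real record with probability at least $1-2\varepsilon$.

On this event no minimum in the sum is attained at 1. The competitor's points outside $S^+$ therefore have total information at most $\varepsilon\,\mathcal I(B,\theta)$. Its points inside $S^+$ are distinct and contribute at most $\mathcal I(S^+,\theta)$. This proves (5). □

### A.5 Proof of Proposition 5

(a) Take $\theta\sim N(0,I_d)$, unit error variance, and $n$ copies of each coordinate vector as covariates. Suppose that a universal rule of size $m$ selects $m_k$ copies of the $k$th vector, and choose $k$ with $Em_k\le m/d$.

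The posterior of $\theta_k$ is normal with variance $1/(1+m_k)$. Bounding its density and applying Jensen's inequality, every estimator based on the subdata satisfies
$$P(|\hat\theta_k-\theta_k|\le2/\sqrt n)\le1.6\{(1+m/d)/n\}^{1/2}.$$
The rule that averages the $n$ responses in group $k$ attains probability above $0.95$. Universality forces the right side to be at least $0.7$, which gives $1+m/d\ge n/6$.

(b) Take $x_i=(1,i)^{\mathrm T}$ for $1\le i<2^n$, and $\theta=\lambda(-k-1/2,1)^{\mathrm T}$ with $k$ uniform on $\{0,\ldots,2^n-1\}$. Choose $\lambda$ so large that, for each $k$, we have $y_i=1(i>k)$ for all $i$ with probability at least $0.99$. On this event, bisection finds $k$ with $n$ responses.

Given its seed, a two-batch rule of size $m$ has at most $(m+1)^2$ possible records on these monotone response vectors. Any estimator based on it therefore finds $k$ with probability at most $(m+1)^22^{-n}+0.01$. Universality requires this to be at least $0.74$, so $(m+1)^2\ge2^{n-1}$.

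(c) Take an intercept and $N$ distinct points on the unit circle. Each point can be strictly separated from the others by a line. Hence there are parameters $\theta^0,\ldots,\theta^N$ such that, with probability at least $0.99$, the vector $y$ is zero under $\theta^0$ and is the $i$th coordinate vector under $\theta^i$.

Run a rule of size at most $N/10$ on the zero vector. Some index $i$ is selected with probability at most $0.1$. The laws of the subdata under $\theta^0$ and $\theta^i$ are then within $0.12$ in total variation, and so are the laws of $\hat y_i$. The laws of $y_i$ are at distance at least $0.98$. For the rule that selects point $i$, the distance in (2) is therefore at least $0.43$ under one of these two parameters. □
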